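# Aligning Global Factors across Tensors of Different Orders: The Exact Sample-Size Exponent for Low-Degree Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multi-order tensor factor model, two series may carry correlated copies of one parent factor whose modes are merged differently in each series. We ask how many observations $T$ are needed to align the series, that is, to estimate their cross-covariance, when the factor numbers grow as powers of a parameter $r$. We assume known merging patterns and factor numbers, orthonormal global loadings, and a parent cross-covariance equal to $\rho$ times the identity. For every pair of patterns we define an exponent $\theta^*$ by a finite reduction of a weighted graph. Let $T\rho^2\asymp r^\theta$. If $\theta>\theta^*$, a polynomial-time estimator is consistent, under moment and mixing conditions that allow local factors and noise. If $\theta<\theta^*$, then already for Gaussian data with $\rho$ bounded away from one, no polynomial of degree up to a small power of $r$ has asymptotically smaller worst-case risk than the zero estimator. When both orders are at least two and each series has comparable factor numbers across its modes, $r^{\theta^*}$ is the geometric mean of two minimum cut sizes. We also find the exponent for unrestricted estimators in the Gaussian case, which can be much smaller.

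*Keywords and phrases:* Global factors; low-degree polynomials; minimum cut; tensor networks; tensor time series.

*MSC subject classification:* 62H25, 62C20, 68Q17.

## 1 Introduction

Factor models summarize a large collection of time series by fewer latent ones. Their matrix and tensor versions keep the multi-way layout of the data (Wang et al., 2019; Chen et al., 2022). When several data sets are observed together, multilevel models distinguish shared global factors from local ones; see Choi et al. (2018) for vectors and Zhang et al. (2023) for matrices.

Cen (2025) allowed the data sets, called threads, to have different tensor orders and merely correlated global factors. The leading construction there starts from a parent tensor and merges its modes according to a thread-specific partition, called a channel. The loadings are estimated up to rotations that differ between threads, so the estimated factors cannot be compared directly. Remark 7 of that paper leaves their alignment open. Liu et al. (2026) have since aligned a common global factor across matrix-valued groups.

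With heterogeneous orders, a merged mode has as many factors as the product of its parent dimensions. It is therefore natural to let the factor numbers grow. If the parent has $R$ entries and the correlation is $\rho$, the sample cross-covariance needs $T\rho^2\gg R$, although the rotations may have far fewer than $R^2$ parameters. The question is how much of this saving can be realized. The difficulty is that a rotation in one thread mixes parent modes which belong to different modes of the other thread. The cross-covariance is then a tensor network with growing bond dimensions, and need not factor as a Kronecker product.

Related work treats simpler structures. For equal channels, alignment is a noisy form of orthogonal tensor isomorphism. Chizewer et al. (2026) solve that problem for random tensors, exactly or under inverse-polynomial perturbations. For low-rank spikes, Richard and Montanari (2014) and Zhang and Xia (2018) study the gap between statistical and computational requirements. Kunisky et al. (2024) and Li (2025) give precise low-degree bounds and algorithms in the rank-one case, and Zhou et al. (2022) treat tensor trains. We know of no matching thresholds for a general network with growing bonds.

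We give such thresholds for every pair of channels and all polynomially related factor numbers. Throughout, the channels and factor numbers are known, the global loadings are orthonormal after scaling, and the parent cross-covariance is $\rho\mathbf I$. Write $T\rho^2\asymp r^\theta$. Our contributions are as follows.

1. We define an exponent $\theta^*$ through two moves on a weighted graph. For $\theta>\theta^*$ we construct a consistent polynomial-time estimator, under moment and mixing conditions.
2. For $\theta<\theta^*$, Gaussian data and $\rho$ bounded away from one, we show that all polynomials of degree at most $r^\delta$ fail, for some $\delta>0$. This is a theorem about a restricted class of estimators. For general algorithms it is only evidence of hardness.
3. We obtain a closed form for threads with comparable factor numbers across their modes. We also determine the exponent $\theta_{\rm stat}$ for unrestricted estimators in the Gaussian case.

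Table 1 shows how strongly the channels matter. Its second and fourth rows have the same orders and factor numbers, but different exponents.

**Table 1.** Exponents for a parent with six modes of size $r$. The sample cross-covariance needs exponent 6 in every row.

| Channel 1 | Channel 2 | Orders | $\theta_{\rm stat}$ | $\theta^*$ |
|---|---|---|---|---|
| 12, 34, 56 | 1, 2, 3, 4, 5, 6 | 3, 6 | −2 | 0 |
| 123, 456 | 12, 34, 56 | 2, 3 | 0 | 1 |
| 12, 34, 56 | 23, 45, 61 | 3, 3 | −2 | 2 |
| 123, 456 | 14, 25, 36 | 2, 3 | 0 | 5/2 |
| 123456 | any | 1, any | 6 | 6 |

Several ingredients are borrowed. Network estimators and rearranged second moments appear in Hopkins et al. (2015), Moitra and Wein (2019) and Kunisky et al. (2024). Minimum cuts are known to govern the entanglement of random network states (Collins et al., 2010; Hayden et al., 2016). Our lower bound uses the cumulant inequality of Schramm and Wein (2022), the recursion of Collins and Matsumoto (2017), and the splitting-off theorem of Lovász (1976). The main new step shows that all cumulants are small whenever neither move is available.

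Section 2 introduces the model, the exponent and the estimator. Section 3 states the assumptions and results. Section 4 verifies the moment condition and treats tensor PCA with a network spike, and Section 5 concludes. Proofs are in the Appendix.

We write $[n]=\{1,\dots,n\}$, $\circ$ for the outer product and $\times_v$ for the product along mode $v$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Limits are taken as $r\to\infty$. Constants $c,C$ do not depend on $r$ and may change between lines.

## 2 Multi-order Models with a Parent Factor

### 2.1 Model setup

For $m=1,2$ and $t\in[T]$, let $\mathcal H_t^{(m)}$ be a latent tensor of size $r_1\times\cdots\times r_K$, and put $R=\prod_e r_e$. The channel $V_m$ is a partition of $[K]$ into $K_m$ blocks. The tensor $\operatorname{map}(\mathcal H_t^{(m)},V_m)$ merges each block $v$ into one mode of size $n_v=\prod_{e\in v}r_e$. We observe the mean-zero series

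$$
\mathcal X_t^{(m)}=\operatorname{map}(\mathcal H_t^{(m)},V_m)\times_{v\in V_m}\mathbf A_v+\mathcal F_t^{(m)}\times_{v\in V_m}\mathbf B_v+\mathcal E_t^{(m)}. \tag{2.1}
$$

The three terms are the global component, the local component and the noise. The matrix $\mathbf A_v$ is $p_v\times n_v$.

The *mode graph* $\mathsf G$ has vertex set $V_1\sqcup V_2$. Each parent mode $e$ is an edge joining the two blocks that contain it. Let $\mathcal C_0$ be the tensor with one mode for each vertex $v$, indexed by tuples $(i_{v,e})_{e\in v}$ with $i_{v,e}\in[r_e]$, whose entries are

$$
\prod_{e=\{u,v\}}\mathbb 1\{i_{u,e}=i_{v,e}\}.
$$

Put $\mathbf Q_v=\mathbf A_v/\sqrt{p_v}$ and $p=\prod_{v\in V_1\sqcup V_2}p_v$, and define

$$
\mathcal C=\mathcal C_0\times_{v\in V_1\sqcup V_2}\mathbf Q_v,\qquad
\mathcal W_t=p^{-1/2}\,\mathcal X_t^{(1)}\circ\mathcal X_t^{(2)}. \tag{2.2}
$$

Under the assumptions of Section 3, $\mathbb E\mathcal W_t=\rho\,\mathcal C$ and $\|\mathcal C\|_F^2=R$.

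Our target is $\mathcal C$. Read as a matrix $\mathbf C$ from thread 1 to thread 2, it sends the scaled global component generated by any parent in thread 1 to the one generated by the same parent in thread 2. It is therefore the alignment map, and it has no rotational indeterminacy.

### 2.2 The threshold exponent

Suppose $r_e\asymp r^{w_e}$. Give edge $e$ the weight $w_e>0$, and let $w$ be the total weight. For a vertex set $U$, let $\iota(U)$ be the weight of the edges inside $U$ and $\partial(U)$ the weight of those leaving it. In particular $n_v\asymp r^{\partial(v)}$.

A *state* is a weighted graph together with a real *level* $\theta$. There are two moves.

**Deletion.** Suppose that $\iota(U)>0$ and

$$
\theta>\partial(U)+\{\iota(U)-\iota(U^c)\}_+ . \tag{2.3}
$$

Delete the edges inside $U$, discard isolated vertices, and raise the level to $\theta+\iota(U)$.

**Splitting.** Suppose that $v\notin U$, that some but not all edges at $v$ lead to $U$, and that

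$$
\theta>\partial(v),\qquad 2\theta>\partial(v)+\partial(U). \tag{2.4}
$$

Replace $v$ by two vertices, one carrying the edges to $U$ and the other carrying the rest. The level is unchanged.

Informally, splitting learns how a mode factors into two groups of parent modes. Deletion aligns some parent modes, whose indices then serve as additional observations. Every sequence of moves is finite. Define

$$
\theta^*=\inf\{\theta:\text{some sequence of moves from }(\mathsf G,\theta)\text{ deletes every edge}\}. \tag{2.5}
$$

A sequence that is valid at one starting level is valid at every higher one. No move is available at level zero, so $\theta^*\ge0$.

### 2.3 Estimation of the alignment map

A *network* has finitely many nodes, each with one leg of type $v$ for every vertex $v$. Some legs of equal type are joined in pairs by wires, and the others are open. We evaluate a network by placing a tensor at each node and summing over the index of each wire. A network is *complete* if it has exactly one open leg of each type.

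Fix an edge $e=\{u,v\}$. Follow the wires of types $u$ and $v$, crossing each node between its legs of these two types. The resulting paths and cycles are the *$e$-strands*, and the cycles are the *$e$-loops*. For a set $S$ of nodes, let $h_e(S)$ count the $e$-loops that meet $S$, and put

$$
f(S)=\theta|S|+\sum_e w_e\{2h_e(S)-|S|\}. \tag{2.6}
$$

The network is *good* at level $\theta$ if $f(S)>0$ for every nonempty $S$.

For $\theta>\theta^*$, Lemma 1 constructs a complete good network whose number of nodes $d$ does not depend on $r$. Take $2d$ consecutive time blocks of length $\lfloor T/(2d)\rfloor$ and keep every second one. Place the average of $\mathcal W_t$ over the $l$th retained block at node $l$. If $\widehat{\mathcal Z}$ is the value of the network, our estimator is

$$
\widehat{\mathcal C}=\sqrt R\,\widehat{\mathcal Z}/\|\widehat{\mathcal Z}\|_F . \tag{2.7}
$$

It takes $O(Tp+p^{(d+1)/2})$ operations and needs no preliminary estimate of the loadings or local factors.

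## 3 Assumptions and Theoretical Results

### 3.1 Main assumptions

**Assumption 1 (Dimensions).** The order $K$, the channels and the weights $w_e>0$ are fixed. The channels and the $r_e\asymp r^{w_e}$ are known. Moreover $0<\rho\le1$ and $T\rho^2\asymp r^\theta$ for a fixed real $\theta$.

**Assumption 2 (Global component).** For every $v$, $\mathbf Q_v^\top\mathbf Q_v=\mathbf I$. For every $t$,

$$
\mathbb E\{\operatorname{vec}(\mathcal H_t^{(1)})\operatorname{vec}(\mathcal H_t^{(2)})^\top\}=\rho\mathbf I .
$$

All other contemporaneous covariances between terms of (2.1) in different threads vanish.

**Assumption 3 (Moments and dependence).**

(a) There are positive semidefinite $p_v\times p_v$ matrices $\mathbf S_v$, with $\|\mathbf S_v\|\le C$ and $\operatorname{tr}\mathbf S_v\le Cn_v$, such that every interval $I\subseteq[T]$ satisfies

$$
\operatorname{Var}\Big\{|I|^{-1/2}\sum_{t\in I}\operatorname{vec}\mathcal W_t\Big\}\preceq\bigotimes_v\mathbf S_v .
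$$

(b) The $\beta$-mixing coefficients of the observed pair satisfy $\beta(\lfloor\epsilon T\rfloor)\to0$ for every fixed $\epsilon>0$.

Orthonormal loadings are also assumed by Cen (2025). Requiring in addition an isotropic parent cross-covariance is a real restriction. It holds, for example, when each parent is a common tensor with uncorrelated entries of equal variance plus an independent thread-specific perturbation. We do not require the global and local loadings to be orthogonal to each other.

Lower bounds are proved in the *Gaussian submodel*. There $p_v=n_v$, and there are no local factors or noise. The parent pairs are independent over time and jointly Gaussian, each parent has identity covariance, and $\rho\le\rho_0$ for a constant $\rho_0<1$. The vectorized observations then satisfy

$$
\mathbf y_t=\rho\,\mathbf C\mathbf x_t+\sqrt{1-\rho^2}\,\mathbf z_t, \tag{3.1}
$$

where the $\mathbf x_t,\mathbf z_t$ are independent $N(0,\mathbf I_R)$ vectors and $\mathbf C$ is orthogonal.

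### 3.2 Theoretical results

**Theorem 1 (Alignment above the threshold).** Let Assumptions 1–3 hold with $\theta>\theta^*$. There is $\eta>0$ such that the estimator (2.7) satisfies

$$
R^{-1}\|\widehat{\mathcal C}-\mathcal C\|_F^2=O_P(r^{-\eta}).
$$

If the observations are independent over time, a deterministic multiple of the bounded-degree polynomial $\widehat{\mathcal Z}$ attains this bound in expectation.

**Theorem 2 (Failure below the threshold).** Let Assumptions 1–2 hold in the Gaussian submodel with $\theta<\theta^*$. There are $\delta>0$ and a prior on the loadings with the following property. For all large $r$, every estimator $\widetilde{\mathcal C}$ whose entries are polynomials of degree at most $r^\delta$ in $(\mathbf y_t)$ satisfies

$$
R^{-1}\,\mathbb E\|\widetilde{\mathcal C}-\mathcal C\|_F^2\ge1-r^{-\delta}.
$$

The coefficients of the polynomials may be arbitrary functions of $(\mathbf x_t)$.

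The zero estimator has relative risk one. Hence the relative minimax risk among low-degree estimators jumps from one to zero at $\theta^*$. Without a restriction on the estimator, the boundary is different.

**Theorem 3 (Statistical threshold).** Let Assumptions 1–2 hold in the Gaussian submodel, and put

$$
\theta_{\rm stat}=2\max_v\partial(v)-w .
$$

If $\theta>\theta_{\rm stat}$, the maximum likelihood estimator has relative error $o_P(1)$, uniformly in the loadings. If $\theta<\theta_{\rm stat}$, no estimator has this property.

**Theorem 4 (Value of the exponent).**

(a) With the minimum taken over proper nonempty vertex sets,

$$
\min_U\partial(U)\le\theta^*\le\max_v\partial(v).
$$

(b) If one thread has order one, then $\theta^*=w$.

(c) Suppose both orders are at least two and $\partial(v)$ is constant within each thread. Let $\lambda_m$ be the smallest $\partial(U)$ among sets $U$ containing some but not all modes of thread $m$. Then

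$$
\theta^*=\frac{\lambda_1+\lambda_2}{2}.
$$

By part (a), it always suffices that $T\rho^2$ exceed the largest factor number of a single mode by a power of $r$. If the mode graph is connected, low-degree estimators need $T\rho^2$ to grow polynomially. This holds even when $\theta_{\rm stat}<0$, in which case one observation with constant $\rho$ is statistically enough.

**Remark 1 (Order of the moves).** From a starting level $\theta'>\theta^*$, the available moves may be applied in any order. If they stopped with edges remaining, the proof of Theorem 2 would apply to every $\theta<\theta'$. This would contradict Theorem 1.

## 4 Further Discussion

### 4.1 How Assumption 3(a) can be verified

Suppose that all terms of (2.1) are jointly Gaussian and stationary. Suppose also that the vectorized parents, local factors and noise have spectral densities of bounded spectral norm. Let $\|\mathbf B_v\|^2=O(p_v)$ and $\operatorname{rank}\mathbf B_v=O(n_v)$, and let $\mathbf P_v$ project onto the columns of $\mathbf B_v$. Put

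$$
\mathbf S_v=C(\mathbf Q_v\mathbf Q_v^\top+\mathbf P_v+p_v^{-1}\mathbf I).
$$

After division by $(\prod_{v\in V_m}p_v)^{1/2}$, the stacked thread $m$ has covariance at most $\mathbf I\otimes\bigotimes_{v\in V_m}\mathbf S_v$. For centered jointly Gaussian vectors, Wick's formula gives

$$
\operatorname{Var}(\mathbf x^\top\mathbf M\mathbf y)\le2\operatorname{tr}\{\mathbf M\operatorname{Var}(\mathbf y)\mathbf M^\top\operatorname{Var}(\mathbf x)\}.
$$

Assumption 3(a) follows after enlarging $C$. In particular it holds in the Gaussian submodel.

### 4.2 Tensor PCA with a network spike

The definitions of $\mathcal C_0$ and $\theta^*$ do not need a bipartite graph. The same arguments therefore apply to tensor PCA with such a spike on any graph.

**Theorem 5.** Fix a weighted multigraph without loops or isolated vertices, and let $r_e\asymp r^{w_e}$. Observe $\mathcal Y=r^{\theta/2}\mathcal C+\mathcal Z$, where $\mathcal C=\mathcal C_0\times_v\mathbf Q_v$ with unknown orthogonal $\mathbf Q_v$, and $\mathcal Z$ has independent standard normal entries.

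If $\theta>\theta^*$, a randomized polynomial-time estimator has relative risk $O(r^{-\eta})$ for some $\eta>0$. If $\theta<\theta^*$, then for some $\delta>0$ and all large $r$, every polynomial of degree at most $r^\delta$ has worst-case relative risk at least $1-r^{-\delta}$.

For a ring with bonds of size $r$, the bounds in Theorem 4(a) still apply and give $\theta^*=2$. The triangle is the matrix multiplication tensor in unknown orthonormal bases.

## 5 Conclusion

For two threads with orthonormal loadings and isotropic parent cross-covariance, two graph moves determine the sample-size exponent for low-degree alignment. The exponent depends on how the channels cross, and cannot be read from the orders and factor numbers alone.

We have not treated $\theta=\theta^*$, optimized $\eta$, or allowed anisotropic cross-covariances. Our networks can become large near the threshold, and we make no claim about their practical running time.

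## Appendix: Proof of Theorems and Auxiliary Results

### A.1 Lemmas with their proofs

Lemmas 1–5 hold for every loopless multigraph. After rescaling $r$ by a constant, we may assume $r_e\ge r^{w_e}$.

**Lemma 1.** If some sequence of moves from $(\mathsf G,\theta)$ deletes every edge, then there is a complete network on $\mathsf G$ that is good at level $\theta$.

*Proof.* We argue backwards along the sequence. For the empty graph take a single node. It is good because the level is positive after a deletion.

Regard the output of a complete network as an extra point $0$. Its wires of type $v$ then form a perfect matching $\alpha_v$ of $\{0,\dots,d\}$, and $d$ is odd.

*Step 1: substitution.* Temporarily allow *gates*. A gate has typed legs and, for each edge $e$, a fixed pairing of those legs whose types are endpoints of $e$. Strands pass through a gate according to this pairing. In (2.6), the set $S$ still consists of nodes only. A network without gates *realizes* a gate if its open strands pair its open legs in the same way.

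Replace each gate of a good network by a good network realizing it. The loops of the result are the old loops together with the internal loops of the inserted networks. Split $S$ into a set $S_0$ of old nodes and sets $S_j$ in the inserted networks. Then

$$
f(S)\ge f_0(S_0)+\sum_jf_j(S_j),
$$

so the result is good.

*Step 2: a deletion at $U$.* Consider a gate with an inner and an outer leg of each type in $U$. An edge inside $U$ pairs its two inner legs and pairs its two outer legs. An edge leaving $U$ at $u$ pairs the inner and outer legs of type $u$.

Take a complete good network for the state after the move, and restore the deleted edges and vertices. Attach a gate by its inner legs to every node and to the output. Wire the outer legs by the matchings $\alpha_u$, choosing any matching for a discarded vertex. For each restored edge, every node now lies on a loop that contains no other node. These edges contribute $\iota(U)|S|$ to (2.6), which is exactly the difference between the two levels. Hence this network with gates is good at level $\theta$.

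The gate is realized by a chain of $2k$ nodes. Wire nodes $2j-1,2j$ along all types in $U^c$, and give this link the weight $\iota(U^c)$. Wire nodes $2j,2j+1$ along all types in $U$, and give this link the weight $\iota(U)$. Let $b(S)$ be the total weight of the links with exactly one end in $S$. Then

$$
f(S)=\{\theta-\partial(U)\}|S|+b(S)-\iota(U)\,|S\cap\{1,2k\}| .
$$

This is additive over the maximal runs of consecutive nodes in $S$, and each run contributes a positive amount:

- A run containing neither end contributes at least $\theta-\partial(U)>0$.
- A run containing exactly one end contributes at least $\theta-\partial(U)-\iota(U)+\min\{\iota(U),\iota(U^c)\}$, which is positive by (2.3).
- The whole chain gives $2k\{\theta-\partial(U)\}-2\iota(U)$, which is positive for large $k$.

*Step 3: a splitting of $v$ along $U$.* Consider a gate with four legs of type $v$. Edges from $v$ to $U$ pair them as $13,24$, and the other edges at $v$ pair them as $12,34$. Inserted across two wires of type $v$, this gate exchanges the strands of the edges to $U$ and leaves the others in place.

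Let $v'$ carry the edges to $U$ after the move, and let $v''$ carry the rest. Given a complete good network after the move, wire the legs of type $v$ by $\alpha_{v''}$. A sequence of transpositions turns $\alpha_{v''}$ into $\alpha_{v'}$. Inserting one gate for each transposition reproduces all strands, and hence the function $f$.

To realize the gate, put $U'=(U\cup\{v\})^c$ and form a ladder of $2k$ rungs. A rung consists of two nodes wired along all types in $U'$. Join rungs $2j-1,2j$ along the types in $U$, and rungs $2j,2j+1$ along $v$, always top to top and bottom to bottom. The four open legs have the required pairings.

Let $\omega_1,\omega_2,\omega_3$ be the weights between $U$ and $U'$, between $v$ and $U'$, and between $v$ and $U$. Thus $\partial(U)=\omega_1+\omega_3$ and $\partial(v)=\omega_2+\omega_3$. Suppose $S$ meets $s$ rungs, of which $s_0$ are end rungs. Let $b_1$ and $b_2$ count the $U$-links and $v$-links with exactly one end among these rungs.

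Edges inside $U$ or inside $U'$ have only loops of two nodes, so their terms in (2.6) are nonnegative. Counting loops for the other edges gives

$$
f(S)\ge(\theta-\omega_1-\omega_2-\omega_3)|S|+\omega_1(s+b_1)+\omega_2(s+b_2-s_0).
$$

The right side is affine in $|S|\in[s,2s]$, so it suffices to check the two endpoints. At $|S|=s$ it is at least $\{\theta-\partial(v)\}s>0$. At $|S|=2s$ it equals

$$
gs+\omega_1b_1+\omega_2(b_2-s_0),\qquad g=2\theta-\partial(U)-\partial(v)>0 .
$$

This is additive over maximal runs of rungs. A run containing neither end contributes at least $g$. A run containing exactly one end contributes at least $\min\{g,\,g+\omega_1-\omega_2\}$, and $g+\omega_1-\omega_2=2\{\theta-\partial(v)\}>0$. The whole ladder gives $2kg-2\omega_2$, which is positive for large $k$.

In both cases Step 1 removes the gates. ∎

**Lemma 2.** Let each $\mathbf Q_v$ have orthonormal columns. At the nodes of a complete good network place independent tensors $\mathcal C+\mathcal N_l$, where

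$$
\mathbb E\mathcal N_l=0,\qquad \operatorname{Var}(\operatorname{vec}\mathcal N_l)\preceq Cr^{-\theta}\bigotimes_v\mathbf S_v ,
$$

and the $\mathbf S_v$ obey the norm and trace bounds of Assumption 3(a). Let $\widehat{\mathcal Z}$ be the value of the network and $\Lambda=\prod_er_e^{\#\{e\text{-loops}\}}$. Then

$$
R^{-1}\mathbb E\|\Lambda^{-1}\widehat{\mathcal Z}-\mathcal C\|_F^2\le C\sum_{S\ne\emptyset}r^{-f(S)} .
$$

*Proof.* With $\mathcal C$ at every node, the matrices $\mathbf Q_v$ cancel on each wire and each $e$-loop gives a factor $r_e$. The unique open $e$-strand joins the two corresponding open legs. Hence $\mathbb E\widehat{\mathcal Z}=\Lambda\mathcal C$.

Let $\mathcal Z_S$ be the term with noise at the nodes in $S$ and $\mathcal C$ elsewhere. These terms are orthogonal in $L^2$. The quantity $\mathbb E\|\mathcal Z_S\|_F^2$ is monotone in each noise covariance, so we may use the stated bound, which factorizes over legs.

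A leg of type $v$ at a noise node falls under one of three cases. If it is open, it contributes $\operatorname{tr}\mathbf S_v\le Cn_v$. If it is wired to another noise node, the wire contributes $\operatorname{tr}\mathbf S_v^2\le Cn_v$. If it is wired to a signal node, it enters through $\mathbf Q_v^\top\mathbf S_v\mathbf Q_v\preceq C\mathbf I$. Up to a constant, we may therefore take $p_v=n_v$ and $\mathbf S_v=\mathbf Q_v=\mathbf I$.

Now $\mathbb E\|\mathcal Z_S\|_F^2$ is at most $Cr^{-\theta|S|}$ times the squared norm of the network with the nodes of $S$ removed. In that squared norm, an intact $e$-loop gives $r_e^2$ and each $e$-path gives $r_e$. Removing $j\ge1$ nodes turns a loop into $j$ paths and the open strand into $j+1$ paths. Consequently

$$
\frac{\mathbb E\|\mathcal Z_S\|_F^2}{\Lambda^2R}\le Cr^{-\theta|S|}\prod_er_e^{|S|-2h_e(S)}\le Cr^{-f(S)}. \qquad ∎
$$

We turn to the lower bound. Let $X$ be an ordered set of $2N$ points. For perfect matchings of $X$, let $\#(\alpha,\beta,\dots)$ be the number of connected components of their union, and put $\Delta(\alpha,\beta)=N-\#(\alpha,\beta)$. Let $\mathbf e_\alpha\in(\mathbb R^n)^{\otimes X}$ be the unit tensor with entries $n^{-N/2}\prod_{\{a,b\}\in\alpha}\mathbb 1\{i_a=i_b\}$.

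A *walk* on $X$ starts from a matching with all points active. At each step let $a$ be the largest active point and $b$ its current partner. The walk does one of two things:

- It *freezes* $\{a,b\}$, making both points inactive.
- It *switches*. It chooses another active point $z$, with partner $z'$, and replaces $\{a,b\},\{z,z'\}$ by $\{a,z'\},\{b,z\}$.

The walk ends when no point is active.

**Lemma 3.** If $\mathbf O$ is Haar distributed on $O(n)$ and $n\ge4N$, then

$$
\mathbb E\,\mathbf O^{\otimes X}=\sum_{\text{walks}}(-1/n)^{\ell}\,\mathbf e_\alpha\mathbf e_\beta^\top .
$$

Here $\alpha$ and $\beta$ are the first and last matchings of the walk, and $\ell$ is its number of switches. The series converges absolutely.

*Proof.* This is the expansion of Collins and Matsumoto (2017), and we recall the argument. The $\mathbf e_\alpha$ form a basis of the invariant tensors (Collins and Śniady, 2006). Hence the expectation equals $\sum W(\alpha,\beta)\mathbf e_\alpha\mathbf e_\beta^\top$ for unique coefficients $W$.

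Contract the row indices at $\{a,b\}\in\alpha$ and use $\mathbf O^\top\mathbf O=\mathbf I$. Comparing coefficients gives

$$
W(\alpha,\beta)=\mathbb 1\{\{a,b\}\in\beta\}\,W(\alpha-ab,\beta-ab)-\frac1n\sum_{z\ne a,b}W(\alpha^z,\beta),
$$

where $\alpha^z$ is the switched matching. Iterating this identity gives the series. It converges absolutely because there are $N$ freezes and fewer than $2N\le n/2$ choices at each switch. ∎

For distinct vertices, let $\lambda(u,u')$ be the smallest weight of a cut separating them.

**Lemma 4.** Attach a matching $\beta_v$ of $X$ to each vertex of a weighted graph $\mathsf G$ with at least two vertices, and put

$$
\operatorname{cost}(\mathsf G)=\sum_{e=\{u,v\}}w_e\Delta(\beta_u,\beta_v).
$$

For any vertex $z$, one can remove $z$ and add weight between its neighbors so that the new graph $\mathsf G'$ preserves $\lambda$ among the remaining vertices and

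$$
\operatorname{cost}(\mathsf G)\ge\operatorname{cost}(\mathsf G')+\partial(z)\,m_z .
$$

Here $m_z$ is the drop in the number of components when $\beta_z$ is added to the union of the other matchings.

*Proof.* Three matchings $\alpha,\beta,\gamma$ form a cubic graph with $2N$ vertices and $3N$ edges. Filling its two-colored cycles with discs gives a closed surface. Each component has Euler characteristic at most two, so

$$
\#(\alpha,\beta)+\#(\alpha,\gamma)+\#(\gamma,\beta)-N\le2\#(\alpha,\beta,\gamma).
$$

Equivalently,

$$
\Delta(\alpha,\gamma)+\Delta(\gamma,\beta)-\Delta(\alpha,\beta)\ge2\{\#(\alpha,\beta)-\#(\alpha,\beta,\gamma)\}. \tag{A.1}
$$

Suppose first that the weights are even integers, and regard them as edge multiplicities. We use the following theorem of Lovász (1976). In a multigraph with all degrees even, the edges at $z$ can be paired so that replacing each pair $zu,zu'$ by $uu'$, and discarding loops, preserves the edge connectivity between any two other vertices.

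There are $\partial(z)/2$ pairs. By (A.1), each replacement lowers the cost by at least $2\{\#(\beta_u,\beta_{u'})-\#(\beta_u,\beta_{u'},\beta_z)\}$. This is at least $2m_z$, because adding $\beta_z$ to a finer partition causes at least as many merges.

Rational weights follow by scaling. Real weights follow by approximation and compactness, since cut weights and costs are continuous in the weights. ∎

Call a state *stuck* if it has an edge and admits no move.

**Lemma 5.** Let $(\mathsf G,\vartheta)$ be stuck, with $\vartheta\ge0$ and no isolated vertices. Then $\vartheta\le w$.

Let the $\mathbf Q_v$ be independent Haar orthogonal matrices, and let $\kappa_X$ be the joint cumulant tensor of copies of $\mathcal C$ indexed by $X$. Odd cumulants vanish. If $|X|=2N$ and $4N\le r^{\min_ew_e}$, then

$$
\kappa_X=\sum_{\boldsymbol\alpha=(\alpha_v)}k_{\boldsymbol\alpha}\bigotimes_v\mathbf e_{\alpha_v},
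\qquad
\sum_{\boldsymbol\alpha}|k_{\boldsymbol\alpha}|\le(2N)^{CN}r^{-\vartheta(N-1)} .
$$

*Proof.* *Step 1: the structure of a stuck graph.* Call $v$ *light* if $\partial(v)<\vartheta$, and *heavy* otherwise.

(i) No two light vertices $u,v$ are adjacent. If they were and one had another neighbor, it could be split along the other. If neither had another neighbor, deletion would apply to $\{u,v\}$. In particular some vertex is heavy, so $\vartheta\le w$.

(ii) Distinct heavy vertices satisfy $\lambda(u,u')\ge\vartheta$. A separating cut of smaller weight would leave edges inside both sides. Deletion would then apply to the side with smaller $\iota$.

(iii) Distinct neighbors $u,u'$ of a light vertex $v$ satisfy $\lambda(u,u')\ge2\vartheta-\partial(v)$. Otherwise $v$ could be split along the side of a minimum separating cut that does not contain $v$.

*Step 2: connected diagrams.* Odd cumulants vanish because $\mathcal C$ and $-\mathcal C$ have the same law.

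To expand $\mathbb E\,\mathcal C^{\otimes X}$, first apply Lemma 3 at each heavy vertex $u$. This gives walks from $\alpha_u$ to $\beta_u$. Contract the tensors $\mathbf e_{\beta_u}$ with $\mathcal C_0^{\otimes X}$.

Let $v$ be light. All its neighbors are heavy. A pair belonging to $\beta_u$ for every neighbor $u$ leaves an identity matrix at $v$, which is fixed by $\mathbf Q_v\otimes\mathbf Q_v$. Let $Z_v\subseteq X$ consist of the points outside these common pairs. Apply Lemma 3 at $v$ on $Z_v$ only, and extend its matchings by the common pairs.

Call this collection of walks a *diagram*. If the walk at $v$ has $\ell_v$ switches, the diagram contributes

$$
\prod_v(-1/n_v)^{\ell_v}\prod_{e=\{u,v\}}r_e^{-\Delta(\beta_u,\beta_v)}\ \bigotimes_v\mathbf e_{\alpha_v}. \tag{A.2}
$$

Indeed, the contraction along $e=\{u,v\}$ gives $r_e^{\#(\beta_u,\beta_v)}$, and the two normalizations give $r_e^{-N}$.

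The components of a diagram are those of the union of all matchings visited by its walks. Walks on disjoint blocks of $X$ interleave in exactly one way, because the block containing the largest active point always moves next. The sets $Z_v$ are determined block by block, and (A.2) is multiplicative over blocks. By the moment–cumulant formula, $\kappa_X$ is therefore the sum of (A.2) over the connected diagrams.

*Step 3: the cost of a connected diagram.* Put $\ell=\sum_v\ell_v$ and $w_{\min}=\min_ew_e$. We claim that

$$
\operatorname{cost}(\mathsf G)+\sum_v\partial(v)\ell_v\ \ge\ \vartheta(N-1)+w_{\min}(\ell-N)_+ . \tag{A.3}
$$

Remove the light vertices one at a time using Lemma 4. By (i), the edges at a light vertex are unchanged until it is removed. We obtain a graph $\mathsf G_H$ on the heavy vertices, with the same values of $\lambda$, such that

$$
\operatorname{cost}(\mathsf G)\ge\operatorname{cost}(\mathsf G_H)+\sum_{v\text{ light}}\partial(v)m_v . \tag{A.4}
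$$

Let $X_1,\dots,X_q$ be the components of the union of the heavy $\beta_u$, with $|X_j|=2N_j$. The cost of $\mathsf G_H$ is the sum of its costs $c_j$ on these blocks.

Fix $j$ and two heavy vertices $u,u'$. Working on $X_j$, remove all other heavy vertices by Lemma 4. By (ii), each has degree at least $\vartheta$ when it is removed. Let $\Delta_j$ be the value of $\Delta(\beta_u,\beta_{u'})$ on $X_j$. The component drops sum to $N_j-\Delta_j-1$, and the weight finally left between $u$ and $u'$ is $\lambda(u,u')$. Hence

$$
c_j\ge\vartheta(N_j-1)+\{\lambda(u,u')-\vartheta\}\Delta_j\ge\vartheta(N_j-1). \tag{A.5}
$$

If $X_j$ meets $Z_v$, two neighbors of $v$ have different matchings on $X_j$. Choosing these as $u,u'$ and using (iii) gives

$$
c_j\ge\vartheta(N_j-1)+\vartheta-\partial(v). \tag{A.6}
$$

If there is only one heavy vertex, then all $N_j=1$ and all $Z_v$ are empty, so the needed bounds are trivial.

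We now connect the blocks. Add the light matchings $\beta_v$ in the reverse order of their removal. Each causes $m_v$ merges, through pairs inside $Z_v$. Then traverse every walk backwards from its last matching. A switch rearranges two pairs that are already present, so it causes at most one merge.

Since the diagram is connected, these merges form a spanning tree on $X_1,\dots,X_q$. Label each tree edge by the vertex $v$ responsible for it. Each tree edge accounts for its own term $\partial(v)$, either in (A.4) or in $\sum_v\partial(v)\ell_v$.

If $v$ is heavy, this term is at least $\vartheta$. If $v$ is light, both ends of the tree edge meet $Z_v$. Root the tree, and take the missing $\vartheta-\partial(v)$ from (A.6) at the end farther from the root. No block is used twice. The total is at least

$$
\vartheta\sum_j(N_j-1)+\vartheta(q-1)=\vartheta(N-1).
$$

At least $(\ell-N)_+$ switches remain unused, and each costs at least $w_{\min}$. This proves (A.3).

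*Step 4: summation.* There are at most $2K$ vertices, where $K$ is the number of edges. Each walk has at most $(2N)^N$ initial matchings and at most $2N$ choices at each step. Hence at most $(2N)^{4KN+\ell}$ diagrams have $\ell$ switches. By (A.2) and (A.3),

$$
\sum|k_{\boldsymbol\alpha}|\le r^{-\vartheta(N-1)}\sum_{\ell\ge0}(2N)^{4KN+\ell}r^{-w_{\min}(\ell-N)_+}\le(2N)^{CN}r^{-\vartheta(N-1)}. \qquad ∎
$$

**Lemma 6.** In Lemma 5, suppose that $\mathsf G$ is a mode graph, so that $\mathbf C$ is an orthogonal matrix. Let $X=\{0,\dots,d\}$ with $d=2N-1$, and let $\mu$ be a set of $k$ disjoint pairs in $[d]$. Let $\kappa^\mu$ be obtained from $\kappa_X$ by contracting the thread-1 indices along these pairs. Then

$$
\|\kappa^\mu\|_F^2\le(2N)^{CN}r^{-\vartheta(d-1-k)} .
$$

*Proof.* Let $a,b\in B\subseteq X$ with $|B|>2$. The cumulant on $B$ in which the product of copies $a$ and $b$ is treated as one argument equals

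$$
\kappa_B+\sum_{B=B'\sqcup B'',\ a\in B',\ b\in B''}\kappa_{B'}\otimes\kappa_{B''}.
$$

After contracting the thread-1 indices of $a$ and $b$, that argument is the constant $\mathbf C\mathbf C^\top=\mathbf I$, so the expression vanishes. We may thus replace a block containing a pair of $\mu$ by minus the sum of its splits that separate the pair.

Start with the single block $X$ and repeat this replacement. Regard the blocks as vertices and the pairs of $\mu$ as edges. The resulting multigraph stays connected. Since $0$ is unpaired, no block can consist of just one pair of $\mu$, so the identity always applies.

Each branch of the recursion has at most $k$ splits. It is determined by its final partition and the sequence of merges undoing those splits, so there are at most $(2N)^{4N}$ branches. Each nonzero final term has $q$ blocks of even size, joined by $\mu$ into a connected multigraph without loops.

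Expand its $q$ cumulants by Lemma 5. The coefficients have total absolute value at most $(2N)^{CN}r^{-\vartheta(N-q)}$.

For a thread-1 vertex $u$, let $L_u$ count the cycles of $\alpha_u\cup\mu$. Contracting $\mathbf e_{\alpha_u}$ along $\mu$ gives a tensor of norm $n_u^{L_u-k/2}$. These cycles yield edge-disjoint closed trails in the multigraph. Each trail has at least two edges, and the trails are independent in the cycle space. Hence $L_u\le\min\{k/2,\ k-q+1\}$.

Each contracted unit tensor therefore has squared norm at most

$$
R^{-(2q-2-k)_+}\le r^{-\vartheta(2q-2-k)},
$$

where we used $0\le\vartheta\le w$. The triangle inequality and the identity $2(N-q)+(2q-2-k)=d-1-k$ finish the proof. ∎

### A.2 Proof of theorems

**Proof of Theorem 1.** Since $\theta>0$ and $\rho\le1$, we have $T\to\infty$. The retained blocks are separated by $h=\lfloor T/(2d)\rfloor$ time points. Their joint law is within $(d-1)\beta(h)=o(1)$ in total variation of the product of their marginal laws (Yu, 1994). We may therefore treat them as independent.

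After division by $\rho$, each block average has mean $\mathcal C$ and covariance at most $(h\rho^2)^{-1}\bigotimes_v\mathbf S_v$. Lemmas 1 and 2 give

$$
R^{-1}\mathbb E\|(\rho^d\Lambda)^{-1}\widehat{\mathcal Z}-\mathcal C\|_F^2\le Cr^{-\eta},\qquad\eta=\min_{S\ne\emptyset}f(S)>0 .
$$

Rescaling to norm $\sqrt R=\|\mathcal C\|_F$ at most doubles the Frobenius error. ∎

**Proof of Theorem 2.** If $\theta<0$, put $\theta'=0$. Otherwise choose $\theta'\in(\theta,\theta^*)$. Let $\epsilon=\theta'-\theta$. Apply moves from $(\mathsf G,\theta')$ until none is available. This leaves a stuck state $(\mathsf G',\vartheta)$ with $\vartheta\ge0$.

Define the prior as follows. Each $\mathbf Q_v$ is the tensor product of the identity on its deleted edges and independent Haar matrices on the vertices of $\mathsf G'$ descended from $v$. Up to a known reordering of indices, $\mathbf C=\mathbf I_{R/R'}\otimes\mathbf C'$, where $\mathbf C'$ and $R'$ belong to $\mathsf G'$.

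Slicing along the deleted indices gives $T'=TR/R'$ independent observations from (3.1) with matrix $\mathbf C'$. Moreover $T'\rho^2\asymp r^{\vartheta-\epsilon}$. A normalized partial trace turns an estimator of $\mathbf C$ into one of $\mathbf C'$, without increasing its degree or relative error. It thus suffices to treat the reduced model, and we drop the primes.

We use Theorem 2.2 of Schramm and Wein (2022). Let $Y=\Xi+Z$, where $Z$ is standard Gaussian and independent of $(\xi,\Xi)$, the variable $\xi$ is scalar, and all moments are finite. Then every polynomial $g$ of degree at most $D$ satisfies

$$
\mathbb E\{g(Y)-\xi\}^2\ge\mathbb E\xi^2-\sum_{d=0}^D\frac1{d!}\sum_{i_1,\dots,i_d}\operatorname{cum}(\xi,\Xi_{i_1},\dots,\Xi_{i_d})^2 .
$$

The $\mathbf x_t$ are independent of $\mathbf C$. Apply this inequality conditionally on them, to each entry of $\mathbf C$. With $s=\rho^2/(1-\rho^2)$, we obtain

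$$
R-\mathbb E\|\widetilde{\mathcal C}-\mathcal C\|_F^2\le\sum_{d\le D}\frac{s^d}{d!}\,\mathbb E\sum_{t_1,\dots,t_d}\big\|\kappa_{\{0,\dots,d\}}[\mathbf x_{t_1},\dots,\mathbf x_{t_d}]\big\|_F^2 . \tag{A.7}
$$

Here the thread-1 index of copy $j$ is contracted with $\mathbf x_{t_j}$. Only odd $d=2N-1$ contribute.

Expand the product of the $\mathbf x_{t_j}$ into Wick products. There is one term for each partial matching $\mu$ of $[d]$, hence at most $d!$ terms. Suppose $\mu$ has $k$ pairs. Each pair contracts two thread-1 indices and forces two times to coincide. A Wick polynomial of degree $j$ has second moment at most $j!$ times the squared norm of its coefficient tensor. Summed over the times, this term therefore has mean squared norm at most

$$
(d-2k)!\,T^{d-k}\|\kappa^\mu\|_F^2 .
$$

Now use Lemma 6, $R\ge r^\vartheta$ and $s\le(1-\rho_0^2)^{-1}$. For $D\le r^\delta$ with $\delta$ small, the $d$th summand of (A.7), divided by $R$, is at most

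$$
(2N)^{CN}\max_{0\le k\le N-1}(sTr^{-\vartheta})^{d-k}\le\{(2N)^{C}r^{-\epsilon}\}^N .
$$

The last step uses $sTr^{-\vartheta}=O(r^{-\epsilon})$ and $d-k\ge N$. For sufficiently small $\delta>0$ and large $r$, the sum over $2N-1\le r^\delta$ is at most $r^{-\delta}$. ∎

**Proof of Theorem 3.** Let $n=\max_vn_v$. All candidate matrices $\mathbf M$ are orthogonal, so the maximum likelihood estimator $\widetilde{\mathbf C}$ maximizes $\sum_t\mathbf y_t^\top\mathbf M\mathbf x_t$. Consequently

$$
\tfrac12T\rho\|\widetilde{\mathbf C}-\mathbf C\|_F^2\le2\sup_{\mathbf M}\Big|\sum_t(\mathbf y_t^\top\mathbf M\mathbf x_t-\mathbb E\,\mathbf y_t^\top\mathbf M\mathbf x_t)\Big| .
$$

The sum is multilinear in at most $2K$ mode matrices. Enlarge the range of each to the spectral unit ball. The supremum is then at most twice the maximum over a product of $1/(4K)$-nets, which has at most $e^{Cn^2}$ elements.

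For each element, $\|\mathbf M\|\le1$ and $\|\mathbf M\|_F^2\le R$. The Hanson–Wright inequality and a union bound show that the supremum is $O_P(n\sqrt{TR}+n^2)$. The relative error therefore vanishes when $n^2/(T\rho^2R)\to0$, which holds for $\theta>\theta_{\rm stat}$.

For the converse, concentration on $SO(n)$ gives $\mathbb P(\operatorname{tr}\mathbf O\ge n/2)\le e^{-cn^2}$ for a Haar matrix $\mathbf O$ (Meckes, 2019, Chapter 5). A maximal packing thus contains at least $e^{cn^2}$ orthogonal matrices with pairwise squared Frobenius distances at least $n$.

Use these matrices at a largest mode and fix the other loadings. The resulting tensors have pairwise squared distances at least $R$. By (3.1), the pairwise Kullback–Leibler divergences are at most $2T\rho^2R/(1-\rho_0^2)$. This is $o(n^2)$ when $\theta<\theta_{\rm stat}$. By Fano's inequality, every estimator has relative squared error at least $1/4$ with worst-case probability tending to one. ∎

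**Proof of Theorem 4.** (a) Every first move requires either $\theta>w$ or $\theta>\partial(U)$ for some proper nonempty $U$. This gives the lower bound.

Suppose the level exceeds all degrees. Any vertex with two distinct neighbors can be split along one of them, and degrees do not increase. Eventually every component has two vertices. Each such component $U$ has $\partial(U)=0$ and $\iota(U)$ below the level, so it can be deleted.

(b) Let $u$ be the only mode of its thread. Any $U$ with $\iota(U)>0$ contains $u$ and has $\iota(U^c)=0$, so deletion requires $\theta>w$. Only $u$ can be split, and this also requires $\theta>w$. Part (a) gives the reverse inequality.

(c) Label the threads so that their degrees are $a$ and $b$, with $a\ge b$. A cut that divides thread 2 but not thread 1 has weight at least $b$. A cut that divides thread 1 but not thread 2 has weight at least $a$. Also $\lambda_1\le a$ and $\lambda_2\le b$. It follows that $\lambda_2=\min(\lambda_1,b)$.

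Let $\theta\le(\lambda_1+\lambda_2)/2$, so that $\theta\le\lambda_1$. No move is available:

- A deletion with $\iota(U^c)=0$ needs $\theta>w$.
- Any other deletion divides thread 1 and needs $\theta>\lambda_1$.
- Splitting a thread-1 vertex needs $\theta>a$.
- Splitting a thread-2 vertex uses a cut dividing thread 1, and needs $2\theta>b+\lambda_1$.

Now let $\theta>(\lambda_1+\lambda_2)/2$, and let $U$ attain $\lambda_1$. By the proof of (a), it suffices to raise the level above $a$.

Suppose first that $\lambda_1\le b$, so that $\theta>\lambda_1$. Choose the side with $\iota(U)\le\iota(U^c)$. If $\iota(U)>0$, delete its edges. In either case the level now exceeds $\partial(U)+\iota(U)$. This is at least $a$, because $U$ contains a thread-1 vertex.

Suppose instead that $\lambda_1>b$. Then $\theta>b$ and $2\theta>b+\lambda_1$. Split each thread-2 vertex that has neighbors on both sides, using whichever of $U,U^c$ does not contain it. Keep both new vertices on the old side, so that the cut weight remains $\lambda_1$ for the later splittings.

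The graph now falls into two parts with no edge between them, one containing $U\cap V_1$ and the other $U^c\cap V_1$. Each has weight at least $a$. Deleting the lighter part raises the level above $a$. ∎

**Proof of Theorem 5.** Let $\theta>\theta^*$ and take the network of Lemma 1. Draw independent standard Gaussian tensors $\mathcal Z_1,\dots,\mathcal Z_d$, with average $\bar{\mathcal Z}$. The tensors $\mathcal Y+\sqrt d(\mathcal Z_l-\bar{\mathcal Z})$ are independent, with mean $r^{\theta/2}\mathcal C$ and covariance $d\,\mathbf I$. Lemma 2 gives the upper bound.

For $\theta<\theta^*$, use the prior from the proof of Theorem 2. Project onto the known tensor on the deleted edges. This leaves the same model on a stuck graph, with squared signal coefficient of order $r^{\vartheta-\epsilon}$. The rest of the observation is independent noise, on which we condition.

By the Schramm–Wein inequality and Lemma 5, the relative improvement over the zero estimator is at most

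$$
\sum_{2N-1\le r^\delta}(2N)^{CN}r^{(\vartheta-\epsilon)(2N-1)-2\vartheta(N-1)-\vartheta}\le\sum_{2N-1\le r^\delta}\{(2N)^Cr^{-\epsilon}\}^N .
$$

This is at most $r^{-\delta}$ for sufficiently small $\delta>0$ and large $r$. ∎
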